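\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\RO}{\mathbf{RO}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\natD}{\mathbf{d}_{\natural}}

\title{Sharp Lipschitz Selections and Simultaneous Stability\\ in Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of a whole family of Robust Optimization problems under the Hausdorff distance between their uncertainty sets. The main result is a selection theorem: from any $k$ non-empty bounded closed convex sets $K_i$ in a Hilbert space, one can choose points $x_i\in K_i$ with $\|x_i-x_j\|\le\sqrt{\pi\ln k}\,d_H(K_i,K_j)$ for all $i,j$, and the order $\sqrt{\ln k}$ is optimal. We deduce that the worst-case distortion needed to write $k$ convex uncertainty sets in $\R^n$ as semi-infinite constraint systems on one index set has order $\sqrt{\min\{n,\ln k\}}$. For $k$ normalized robust problems with Slater constant $\rho$, the best Lipschitz constant that can be guaranteed for $\epsilon$-optimal decisions has order $\sqrt{\min\{n,\ln k\}}/(\rho\epsilon)$. We also find the sharp order for the $\ell_p$ norms with $p\ge2$, and the sharp H\"older exponent for infinite families of polynomial metric entropy.
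\end{abstract}

\section{Introduction}

A Robust Optimization (RO) model is rarely solved for just one uncertainty set. In adaptive radiation therapy, for instance, the set is revised as data arrive, and each revision produces a new treatment plan (\citet{CMi}). One would like to assign a decision to every set that may occur, so that similar sets always receive similar decisions. We call this \emph{simultaneous} stability. It is stronger than \emph{pairwise} stability, which says that any two nearby problems have nearby solutions, but allows these solutions to be chosen anew for each pair.

Pairwise stability was established by \citet{CM}, who proved that the optimal value and the $\epsilon$-optimal solution set are Lipschitz in the uncertainty set. Their central tool converts two RO problems into two Linear Semi-Infinite Optimization (LSIO) problems whose uniform distance equals the Hausdorff distance between the uncertainty sets. The conversion of each problem depends on the other. \citet{CHLP} gave a conversion that preserves all distances to one nominal set, and \citet{BCLP} preserved the distance within a pair while controlling the distances to a nominal set. This leaves two questions. How well can a single conversion preserve \emph{all} distances in a family of problems? How much of the stability of solution \emph{sets} is inherited by actual decisions?

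Both questions concern Lipschitz selections of convex sets. In $\R^n$ the Steiner point is a selection with constant of order $\sqrt n$. This order is optimal for the family of all convex bodies, and in infinite dimension that family has no Lipschitz selection (\citet{Vi,PY}). The parametrization theorems built on the Steiner point inherit its dependence on $n$ (\citet{Or,AF}), and the constants of \citet{FS} depend on the dimension of the sets. Projecting a fixed point is free of the dimension, but it is only H\"older continuous with exponent $1/2$ (\citet{Da}). For $k$ sets, a bound $O(\ln k)$ can be derived by projecting along the edges of the random trees of \citet{FRT} and averaging. To our knowledge, the correct dependence on $k$ was not known.

Our contributions are the following.
\begin{enumerate}
\item \textbf{A sharp dimension-free selection theorem.} Any $k$ bounded closed convex sets in a Hilbert space have a selection with Lipschitz constant $\sqrt{\pi\ln k}$ (Theorem~\ref{thm:main}), and budgeted uncertainty sets show that this order is optimal. This is a counterpart for selections of the $O(\sqrt{\ln k})$ extension theorem of \citet{JL}. A weighted version covers countable families.
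\item \textbf{The optimal RO-LSIO transformation.} The worst-case distortion for $k$ sets in $\R^n$ has order $\sqrt{\min\{n,\ln k\}}$ for all $n\ge1$ and $k\ge2$ (Theorem~\ref{thm:transform}). For the $\ell_p$ norm with $2\le p\le\infty$, it has order $\min\{n,\ln k\}^{1-1/p}$ (Theorem~\ref{thm:norms}).
\item \textbf{The optimal stability of decisions.} We determine the best Lipschitz constant of $\epsilon$-optimal decisions up to an absolute factor, jointly in $n$, $k$, $\epsilon$ and the Slater constant (Theorem~\ref{thm:decisions}). In particular, decisions can be less stable than solution sets by an arbitrarily large factor.
\item \textbf{The optimal H\"older exponent for infinite families.} A family with metric entropy $O(r^{-\gamma})$ has a selection with exponent $(2+\gamma)/(2+2\gamma)$ and a dimension-free constant. This exponent exceeds $1/2$ and cannot be improved (Theorem~\ref{thm:holder}).
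\end{enumerate}

The main proof follows the path of a quadratic penalty method and bounds its total cost by the entropy dissipated by a random walk on the family. Several ingredients have precedents. Passing from a Lipschitz bound to weighted energies and reversible Markov chains is an idea of \citet{Ba}. Bounding displacement by entropy dissipation goes back to \citet{Na}, and an estimate of the kind in Lemma~\ref{lem:heat} underlies the localization bound for electrical flows of \citet{GNS}. \citet{Ko} uses Hardy's inequality on trees, and boxes cut by linear inequalities, to find sharp constants for the different problem of extending convex-valued maps.

Section~\ref{sec:prelim} fixes notation and collects the tools we use. Section~\ref{sec:selection} proves the selection theorem. Sections~\ref{sec:transform} and~\ref{sec:decisions} apply it to constraint systems and to decisions, and Section~\ref{sec:infinite} treats infinite families. The appendices contain two standard lemmas and the proof for non-Euclidean norms.

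\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $H$ is a real Hilbert space, and $Y$ is either $H$ or a finite-dimensional normed space. The norm on $\R^n$ is Euclidean unless stated otherwise. We write $B(t,r)$ for a closed ball, $B$ for the unit ball, $d(x,K)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance, and $h_K$ for the support function of $K$. The letter $\pi$ always denotes the number. Let $\K(Y)$ be the collection of non-empty bounded closed convex subsets of $Y$. These sets are weakly compact, so nearest points in them exist.

Let $M$ be a metric space with distances $d_{ij}$. A family $(K_i)_{i\in M}$ in $\K(Y)$ is \emph{non-expansive} if $d_H(K_i,K_j)\le d_{ij}$ for all $i,j$. Any collection of distinct sets is non-expansive for the metric $d_H$ itself. A \emph{selection} is a choice of points $x_i\in K_i$. If $y$ is a selection of a non-expansive family and $\theta$ is a finitely supported probability vector on $M$, then convexity of $d(\cdot,K_i)$ gives
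\begin{equation}\label{eq:average}
d\Big(\sum_j\theta_jy_j,\,K_i\Big)\le\sum_j\theta_jd_{ij}.
\end{equation}

By \emph{weights} on a finite set $S\subseteq M$ with $|S|\ge2$, we mean numbers $w_{ij}=w_{ji}>0$ for distinct $i,j\in S$, with $w_{ii}:=0$. The symbol $\sum_{i<j}$ denotes a sum over unordered pairs. For real-valued or $H$-valued functions on $S$, put
\[
(\Delta x)_i:=\sum_jw_{ij}(x_i-x_j),\qquad
\En(x,y):=\sum_{i<j}w_{ij}\langle x_i-x_j,y_i-y_j\rangle=\sum_i\langle(\Delta x)_i,y_i\rangle,
\]
and $\En(x):=\En(x,x)$. The weights are \emph{normalized} if $\sum_{i<j}w_{ij}d_{ij}^2=1$.

\subsection{Indexing uncertainty sets}

Consider the robust constraints ``$\langle a,x\rangle\ge b$ for all $a\in U_i$'', where $U_1,\dots,U_k\in\K(\R^n)$. An \emph{indexing} consists of a set $T$ and maps $\sigma_i:T\to\R^n$ with $\sigma_i(T)=U_i$. It turns the $i$-th robust constraint into the LSIO system $\langle\sigma_i(t),x\rangle\ge b$, $t\in T$. The distance between two such systems is
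\[
\delta^\Sigma(\sigma_i,\sigma_j):=\sup_{t\in T}\|\sigma_i(t)-\sigma_j(t)\|,
\]
which is at least $d_H(U_i,U_j)$. The \emph{distortion} of the indexing is the least $D$ such that $\delta^\Sigma(\sigma_i,\sigma_j)\le D\,d_H(U_i,U_j)$ for all $i,j$. With distances measured in $\ell_p^n$, let $D_p(n,k)$ be the supremum, over families of at most $k$ sets, of the infimal distortion. The construction of \citet[Section 3]{CM} shows that $D_2(n,2)=1$.

\begin{example}[Pairwise indexings cannot simply be combined]
Nearest points give an indexing of distortion one for any two compact sets, convex or not. Now let $k\ge3$ and $U_j:=\{\pm(\cos(\pi j/k),\sin(\pi j/k))\}$ for $j$ modulo $k$. Consecutive sets are within $\pi/k$ of each other. Following nearest points around the cycle leads from a point to its antipode. Every selection therefore has two consecutive points at distance at least $\sqrt2$, and every indexing has distortion at least $\sqrt2k/\pi$. A sublinear bound must use convexity.
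\end{example}

\subsection{Known results}

The logarithmic mean is at most the arithmetic mean, that is,
\begin{equation}\label{eq:logmean}
(a-b)^2\le\frac{a+b}2\,(a-b)(\ln a-\ln b)\qquad(a,b>0).
\end{equation}
For measurable $g\ge0$, the inequalities of Hilbert and Hardy (\citet[Chapter IX]{HLP}) state that
\begin{equation}\label{eq:hilbert}
\int_0^\infty\!\!\int_0^\infty\frac{g(s)g(t)}{s+t}\,ds\,dt\le\pi\int_0^\infty g^2,\qquad
\int_0^\infty\Big(\frac1t\int_0^tg\Big)^2dt\le4\int_0^\infty g^2.
\end{equation}
Let $\xi$ be a standard Gaussian vector in $\R^n$. The Steiner point of $K\in\K(\R^n)$ is $s(K):=\mathbb E[h_K(\xi)\xi]=\mathbb E[\nabla h_K(\xi)]\in K$. Testing against unit vectors and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:steiner}
\|s(K)-s(K')\|\le\sqrt n\,d_H(K,K').
\end{equation}
The next two lemmas are standard, and are proved in Appendix~\ref{app:lemmas}. The second is a version of the intersection lemma in \citet[Chapter 9]{AF}.

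\begin{lemma}[Reduction to weighted sums]\label{lem:reduce}
Let $(K_i)_{i\in M}$ be a family in $\K(Y)$, let $q\in\{1,2\}$, and let $\beta_{ij}=\beta_{ji}\in[0,\infty)$. Suppose that for every finite $S\subseteq M$ and all weights on $S$,
\[
\inf_{x_i\in K_i}\ \sum_{i<j}w_{ij}\|x_i-x_j\|^q\le\sum_{i<j}w_{ij}\beta_{ij}.
\]
Then some selection satisfies $\|x_i-x_j\|^q\le\beta_{ij}$ for all $i,j\in M$.
\end{lemma}

\begin{lemma}[Anchoring]\label{lem:anchor}
For $t\in Y$ and $K\in\K(Y)$, let $K^t:=K\cap B(t,2d(t,K))$. Then $K^t\in\K(Y)$, and $K^t=\{t\}$ if $t\in K$. Moreover, $d_H(K_1^t,K_2^t)\le10\,d_H(K_1,K_2)$ for all $K_1,K_2\in\K(Y)$.
\end{lemma}

\section{Lipschitz selections}\label{sec:selection}

\subsection{A random walk on the family}

Fix normalized weights on a finite set $S\subseteq M$, and define
\[
\mu_i:=\frac12\sum_jw_{ij}d_{ij}^2,\qquad(Lx)_i:=\frac{(\Delta x)_i}{\mu_i},\qquad P_t:=e^{-tL}.
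\]
Then $\mu$ is a probability vector, and $L$ is self-adjoint and positive semidefinite on $L^2(\mu)$, with the constants as its kernel. For $t>0$ the matrix $P_t$ is stochastic, has positive entries, and satisfies $\mu_iP_t(i,j)=\mu_jP_t(j,i)$. We have chosen $\mu$ so that the walk accumulates squared step length at the same rate in every state. Put
\[
u^i_t(j):=\frac{P_t(i,j)}{\mu_j},\qquad f_i(t):=\sum_jP_t(i,j)d_{ij},\qquad
g_i(t):=\sum_{j<l}w_{jl}d_{jl}\,|u^i_t(j)-u^i_t(l)|.
\]
Thus $f_i(t)$ is the mean displacement of the walk started at $i$.

\begin{lemma}[Displacement and entropy]\label{lem:heat}
For each $i\in S$,
\[
f_i(t)\le\int_0^tg_i\quad(t\ge0),\qquad\text{and}\qquad\int_0^\infty g_i^2\le\ln\frac1{\mu_i}.
\]
\end{lemma}

\begin{proof}
Write $u=u^i_t$. By reversibility, $u=P_t(\mathbf 1_{\{i\}}/\mu_i)$, so $\partial_tu=-Lu$ and $\sum_j\mu_ju(j)=1$. Since $f_i(t)=\sum_j\mu_ju(j)d_{ij}$, we have $f_i'=-\En(u,d_{i\,\cdot})$. This is at most $g_i$ by the triangle inequality. As $f_i(0)=0$, the first claim follows.

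For $t>0$, inequality \eqref{eq:logmean} and the Cauchy--Schwarz inequality give
\[
g_i(t)^2\le\Big(\sum_{j<l}w_{jl}d_{jl}^2\,\frac{u(j)+u(l)}2\Big)\En(u,\ln u)=\En(u,\ln u),
\]
because the sum in parentheses equals $\sum_j\mu_ju(j)=1$. The entropy $\sum_j\mu_ju(j)\ln u(j)$ is continuous on $[0,\infty)$, equals $\ln(1/\mu_i)$ at $t=0$, and is non-negative by Jensen's inequality. Its derivative is $-\En(u,\ln u)$. Integration proves the second claim.
\end{proof}

\subsection{The selection theorem}

\begin{theorem}[Dimension-free Lipschitz selection]\label{thm:main}
Let $(K_i)_{i\in M}$ be a finite or countable non-expansive family in $\K(H)$, and let the real numbers $\kappa_i$ satisfy $\sum_ie^{-\kappa_i}\le1$. Then there is a selection with
\[
\|x_i-x_j\|\le\sqrt{\frac{\pi(\kappa_i+\kappa_j)}2}\;d_{ij}\qquad\text{for all }i,j\in M.
\]
In particular, if $|M|=k$, there is a selection with $\|x_i-x_j\|\le\sqrt{\pi\ln k}\;d_{ij}$.
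\end{theorem}

\begin{proof}
Fix normalized weights on a finite set $S\subseteq M$. We have $\sum_{i<j}w_{ij}d_{ij}^2(\kappa_i+\kappa_j)/2=\sum_i\mu_i\kappa_i$. By Lemma~\ref{lem:reduce} and homogeneity in $w$, it suffices to prove
\begin{equation}\label{eq:goal}
\inf_{y_i\in K_i}\En(y)\le\pi\sum_i\mu_i\kappa_i.
\end{equation}
We do this in four steps.

\begin{enumerate}
\item \emph{Replace the constraints by a penalty.} For $\lambda>0$, let
\[
\Phi(\lambda):=\min_{x\in H^S}\Big\{\En(x)+\lambda\sum_i\mu_i\,d(x_i,K_i)^2\Big\}.
\]
The objective is convex, continuous and coercive, so it has a minimizer $x^\lambda$. The function $\Phi$ is a minimum of affine functions of $\lambda$. Hence it is concave, and $\sum_i\mu_id(x_i^\lambda,K_i)^2$ is a supergradient at $\lambda$. Testing with a constant $x$ shows that $\Phi(0+)=0$. Therefore
\begin{equation}\label{eq:envelope}
\sup_{\lambda>0}\Phi(\lambda)=\int_0^\infty\sum_i\mu_i\,d(x_i^\lambda,K_i)^2\,d\lambda.
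\end{equation}

\item \emph{Bound the constraint violation by the displacement of the walk.} Let $y_i^\lambda$ be the projection of $x_i^\lambda$ onto $K_i$. The gradient of $d(\cdot,K_i)^2$ at $x_i^\lambda$ is $2(x_i^\lambda-y_i^\lambda)$. The optimality condition is thus $Lx^\lambda+\lambda(x^\lambda-y^\lambda)=0$, or equivalently
\[
x^\lambda=\lambda(\lambda+L)^{-1}y^\lambda=\int_0^\infty\lambda e^{-\lambda t}P_ty^\lambda\,dt.
\]
Each $x_i^\lambda$ is therefore a convex combination of the points of the selection $y^\lambda$. By \eqref{eq:average}, Lemma~\ref{lem:heat} and Tonelli's theorem,
\[
d(x_i^\lambda,K_i)\le\int_0^\infty\lambda e^{-\lambda t}f_i(t)\,dt\le\int_0^\infty e^{-\lambda t}g_i(t)\,dt.
\]

\item \emph{Integrate along the penalty path.} By Hilbert's inequality and Lemma~\ref{lem:heat},
\[
\int_0^\infty\Big(\int_0^\infty e^{-\lambda t}g_i(t)\,dt\Big)^2d\lambda
=\int_0^\infty\!\!\int_0^\infty\frac{g_i(s)g_i(t)}{s+t}\,ds\,dt\le\pi\ln\frac1{\mu_i}.
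\]
Jensen's inequality gives $\sum_i\mu_i\ln(e^{-\kappa_i}/\mu_i)\le\ln\sum_ie^{-\kappa_i}\le0$. Combining these bounds with \eqref{eq:envelope} and Step 2, we obtain
\[
\sup_{\lambda>0}\Phi(\lambda)\le\pi\sum_i\mu_i\ln\frac1{\mu_i}\le\pi\sum_i\mu_i\kappa_i.
\]

\item \emph{Return to exact selections.} As $\lambda\to\infty$, we have $\sum_i\mu_i\|x_i^\lambda-y_i^\lambda\|^2\le\Phi(\lambda)/\lambda\to0$. Since $S$ is finite, $\En(x^\lambda-y^\lambda)\to0$ as well. The inequality $\En(y^\lambda)^{1/2}\le\Phi(\lambda)^{1/2}+\En(x^\lambda-y^\lambda)^{1/2}$ now yields \eqref{eq:goal}.
\end{enumerate}
The last statement of the theorem is the case $\kappa_i=\ln k$.
\end{proof}

\begin{remark}
Suppose that the sets are described by the words of a binary prefix-free code. By Kraft's inequality, we may take $\kappa_i$ to be $\ln2$ times the length of the $i$-th word. One selection then serves all describable sets at once, and on those described by at most $b$ bits its Lipschitz constant is below $1.5\sqrt b$.
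\end{remark}

\subsection{A matching lower bound}

The extremal examples are budgeted uncertainty sets of the type introduced by \citet{BS}. For $z\in\{0,1\}^m$, let
\[
Q_z:=\{y\in[0,1]^m:\|y-z\|_1\le m/4\}.
\]
Call $z$ and $z'$ \emph{adjacent} if they differ in exactly one coordinate.

\begin{lemma}[Budgeted sets]\label{lem:cube}
Let $m\ge1$ and $1\le p\le\infty$.
\begin{enumerate}
\item If $z,z'$ are adjacent, then $d_H(Q_z,Q_{z'})\le(4/m)^{1-1/p}$ in $\ell_p^m$.
\item If points $y^z\in\R^m$ satisfy $\|y^z-z\|_1\le\theta m$ for every $z$, then $\|y^z-y^{z'}\|_\infty\ge1-2\theta$ for some adjacent $z,z'$.
\end{enumerate}
Hence every selection of these $2^m$ sets has Lipschitz constant at least $\frac12(m/4)^{1-1/p}$ with respect to $d_H$. For $p=2$ this is $\sqrt m/4$.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Put $\Gamma:=m/4$. Let $y\in Q_z\setminus Q_{z'}$, so that $s:=\|y-z'\|_1\in(\Gamma,\Gamma+1]$. Then $y':=z'+(\Gamma/s)(y-z')$ belongs to $Q_{z'}$. The coordinates of $y-z'$ have modulus at most one, so
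\[
\|y-y'\|_p\le(1-\Gamma/s)\,s^{1/p}\le(\Gamma+1)^{1/p-1}\le\Gamma^{1/p-1}.
\]
The same holds with $z$ and $z'$ exchanged.
\item If $z,z'$ differ only in coordinate $l$, then $|y_l^z-y_l^{z'}|\ge1-|y_l^z-z_l|-|y_l^{z'}-z'_l|$. Sum this over the $m2^{m-1}$ adjacent pairs. Each term $|y_l^z-z_l|$ occurs once, and these terms total at most $\theta m2^m$. The average of the left-hand sides is therefore at least $1-2\theta$.
\end{enumerate}
For the final assertion, take $\theta=1/4$.
\end{proof}

\section{Simultaneous RO-LSIO transformation}\label{sec:transform}

For a fixed index $t$, the points $\sigma_1(t),\dots,\sigma_k(t)$ form a selection. Conversely, an indexing amounts to having a selection through every point of every set. Anchoring supplies these selections.

\subsection{The Euclidean norm}

\begin{theorem}[Optimal distortion]\label{thm:transform}
For all $n\ge1$ and $k\ge2$,
\[
\tfrac14\sqrt{\min\{n,\lfloor\log_2k\rfloor\}}\ \le\ D_2(n,k)\ \le\ 10\sqrt{\min\{n,\pi\ln k\}}.
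\]
The upper bound is achieved with $T=\R^n$ and $\sigma_i(t)=t$ for all $t\in U_i$.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \emph{Upper bound.} We may assume that the sets are distinct. Put $d_{ij}:=10\,d_H(U_i,U_j)$. For each $t\in\R^n$, the family $(U_i^t)$ is non-expansive by Lemma~\ref{lem:anchor}. Let $(\sigma_i(t))_i$ be the selection given by Theorem~\ref{thm:main} or by \eqref{eq:steiner}, whichever has the smaller bound. Then $\sigma_i(t)\in U_i$ for all $t$, and $\sigma_i(t)=t$ for $t\in U_i$. Hence $\sigma_i(T)=U_i$, and the distortion is as claimed.
\item \emph{Lower bound.} Let $m:=\min\{n,\lfloor\log_2k\rfloor\}$, and place the sets $Q_z$ in a coordinate subspace of $\R^n$. Given an indexing, apply Lemma~\ref{lem:cube} to the selection $(\sigma_z(t))_z$ for any one $t\in T$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Multiple constraints]
Suppose that each of $k$ problems has an uncertainty set $U_\alpha\in\K(\R^{n+1})$ for the pair $(a,b)$ in each constraint $\alpha\in I$. Following \citet{CM}, write $\bU=(U_\alpha)_{\alpha\in I}$ and $\natD(\bU,\bV):=\sup_\alpha d_H(U_\alpha,V_\alpha)$. Apply the theorem for each $\alpha$ separately, with $T=I\times\R^{n+1}$. The resulting LSIO systems satisfy $\natD\le\delta^\Sigma\le10\sqrt{\pi\ln k}\,\natD$ on all pairs. The set $I$ may be infinite, so this includes robust LSIO.
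\end{remark}

\subsection{Other norms}

Stability results for LSIO are often stated for arbitrary norms. For simultaneous stability, the norm changes the answer.

\begin{theorem}[Non-Euclidean norms]\label{thm:norms}
Let $k\ge2$. A non-expansive family of $k$ sets in $\K(Y)$, with $Y$ finite-dimensional, has a selection with Lipschitz constant $9\ln k$. If $Y=\ell_p^n$, the constant can be taken to be $(9\ln k)^{\max\{1/p,\,1-1/p\}}$. For $2\le p\le\infty$,
\[
\tfrac18\min\{n,\lfloor\log_2k\rfloor\}^{1-1/p}\ \le\ D_p(n,k)\ \le\ 10\min\{n,9\ln k\}^{1-1/p}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:norms}.
\end{proof}

\section{Lipschitz continuity of $\epsilon$-optimal decisions}\label{sec:decisions}

Let $X\in\K(\R^n)$ describe the constraints that are not uncertain, and scale so that $X\subseteq B$ and $\|c\|\le1$. Consider
\[
\RO(\bU):\qquad\min_{x\in X}\ \langle c,x\rangle\quad\text{subject to}\quad\langle a,x\rangle\ge b\quad\forall(a,b)\in U_\alpha,\ \forall\alpha\in I.
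\]
Let $\nu(\bU)$ be the optimal value, and let $F^\epsilon(\bU)$ be the set of feasible points of cost at most $\nu(\bU)+\epsilon$. The problem has \emph{Slater constant} $\rho>0$ if some point of $X$ satisfies all of the robust constraints with slack at least $\rho$. In that case $F^\epsilon(\bU)\in\K(\R^n)$. We need the following global form of the pairwise estimate in \citet[Section 7]{CM}.

\begin{lemma}[Distance between $\epsilon$-optimal sets]\label{lem:pair}
If $\RO(\bU)$ and $\RO(\bV)$ have Slater constant $\rho$, and $0<\epsilon\le1$, then
\[
d_H(F^\epsilon(\bU),F^\epsilon(\bV))\le\frac{15}{\rho\epsilon}\,\natD(\bU,\bV).
\]
\end{lemma}

\begin{proof}
Let $\delta:=\natD(\bU,\bV)$, which we may assume finite, and let $\eta:=2\sqrt2\,\delta/\rho$. A feasible point $x$ of $\RO(\bU)$ violates each constraint of $\RO(\bV)$ by at most $\sqrt2\delta$. Move it a fraction $\sqrt2\delta/(\rho+\sqrt2\delta)$ of the way to a Slater point of $\RO(\bV)$. The result $x'$ is feasible for $\RO(\bV)$, and $\|x-x'\|\le\eta$. By symmetry, $|\nu(\bU)-\nu(\bV)|\le\eta$.

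If $x\in F^\epsilon(\bU)$, then $\langle c,x'\rangle\le\nu(\bV)+\epsilon+2\eta$. Moving $x'$ a fraction $2\eta/(\epsilon+2\eta)$ of the way to an optimal solution of $\RO(\bV)$ gives a point of $F^\epsilon(\bV)$. Its distance from $x$ is at most $\eta+4\eta/\epsilon\le5\eta/\epsilon\le15\delta/(\rho\epsilon)$. Exchanging $\bU$ and $\bV$ completes the proof.
\end{proof}

\begin{theorem}[Optimal stability of decisions]\label{thm:decisions}
Let $n,k\ge2$, $\rho>0$ and $0<\epsilon\le1$.
\begin{enumerate}
\item Suppose that $\RO(\bU^1),\dots,\RO(\bU^k)$ have Slater constant $\rho$ and finite mutual distances. Then there are decisions $x_i\in F^\epsilon(\bU^i)$ with
\[
\|x_i-x_j\|\le\frac{15\sqrt{\min\{n,\pi\ln k\}}}{\rho\epsilon}\;\natD(\bU^i,\bU^j)\qquad\text{for all }i,j.
\]
If $15$ is replaced by $150$, the decision for any one problem can be prescribed arbitrarily in its $\epsilon$-optimal set.
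\item There is a family of at most $k$ such problems, with $X=B$ and a single robust constraint, for which every choice of $\epsilon$-optimal decisions has Lipschitz constant at least
\[
\frac{\sqrt{\min\{n-1,\lfloor\log_2k\rfloor\}}}{256\,\rho\epsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, discard repeated problems and apply Theorem~\ref{thm:main} or \eqref{eq:steiner} to the sets $F^\epsilon(\bU^i)$, using Lemma~\ref{lem:pair}. To prescribe a decision $t$, first anchor these sets at $t$ by Lemma~\ref{lem:anchor}. The second part takes three steps.
\begin{enumerate}
\item \emph{Define the problems.} Let $m:=\min\{n-1,\lfloor\log_2k\rfloor\}$. Write $x=(y,\tau,x')\in\R^m\times\R\times\R^{n-m-1}$, and let the cost be $\tau$. For $z\in\{0,1\}^m$, put $K_z:=Q_z/(2\sqrt m)$, whose points have norm at most $1/2$. Define
\[
U_z:=\big\{2\rho\big((-16\epsilon v,1,0),\,-16\epsilon s\big):v\in\R^m,\ \|v\|\le1,\ h_{K_z}(v)\le s\le1\big\}.
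\]
This is an affine image of a compact convex set. Since $d(y,K_z)=\max_{\|v\|\le1}(\langle v,y\rangle-h_{K_z}(v))$, the robust constraint says that $\tau\ge16\epsilon\,d(y,K_z)$. The optimal value is $0$. Any point $(y,\frac12,0)$ with $y\in K_z$ lies in $B$ and has slack at least $\rho$.

\item \emph{Adjacent problems are close.} For adjacent $z,z'$, Lemma~\ref{lem:cube} gives $d_H(K_z,K_{z'})\le1/m$. Replacing $s$ by $\max\{s,h_{K_{z'}}(v)\}$ sends a point of $U_z$ to a point of $U_{z'}$ and changes $s$ by at most $1/m$. By symmetry, $d_H(U_z,U_{z'})\le32\rho\epsilon/m$.

\item \emph{Some adjacent decisions are far apart.} Let $y^z$ be the first component of an $\epsilon$-optimal decision for $U_z$. Then $d(y^z,K_z)\le1/16$. The point $2\sqrt m\,y^z$ is within $\sqrt m/8$ of $Q_z$ in the Euclidean norm, and hence within $m/8$ in the $\ell_1$ norm. Thus $\|2\sqrt m\,y^z-z\|_1\le3m/8$. By Lemma~\ref{lem:cube}, some adjacent pair has $\|y^z-y^{z'}\|\ge1/(8\sqrt m)$. Dividing by the bound of Step 2 gives $\sqrt m/(256\rho\epsilon)$.\qedhere
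\end{enumerate}
\end{proof}

\begin{remark}
Randomization does not avoid the lower bound, since the mean of a random $\epsilon$-optimal decision is $\epsilon$-optimal and $\|\mathbb Ex_i-\mathbb Ex_j\|\le\mathbb E\|x_i-x_j\|$. Decisions satisfying the upper bound can be found from one convex program: minimize $D$ subject to $x_i\in F^\epsilon(\bU^i)$ and $\|x_i-x_j\|\le D\,\natD(\bU^i,\bU^j)$.
\end{remark}

\section{H\"older continuity for infinite families}\label{sec:infinite}

For a continuum of sets, covering numbers take the place of cardinality. Let $\Cov(r)\in\{1,2,\dots,\infty\}$ be the least number of sets of diameter at most $r$ that cover $M$.

\begin{theorem}[Entropy bound]\label{thm:entropy}
Let $M$ be a bounded metric space. Every non-expansive family $(K_i)_{i\in M}$ in $\K(H)$ has a selection such that, for all distinct $i,j\in M$,
\[
\|x_i-x_j\|^2\le32\int_0^\infty\min\Big\{d_{ij},\ \frac{d_{ij}^2\ln\Cov(r)}r\Big\}\,dr.
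\]
\end{theorem}

\begin{proof}
The integral is finite because $\Cov(r)=1$ for large $r$. Fix weights on a finite set $S\subseteq M$. By Lemma~\ref{lem:reduce}, it suffices to prove the weighted sum of the stated inequalities.
\begin{enumerate}
\item \emph{Relax the constraints.} For $r>0$, let
\[
\Psi(r):=\min\{\En(x):d(x_i,K_i)\le r\text{ for all }i\in S\}.
\]
The minimum exists by weak compactness. The function $\Psi$ is convex and non-increasing, and it vanishes for large $r$. Projecting the minimizers onto the sets $K_i$ and letting $r\to0$ gives
\begin{equation}\label{eq:relax}
\inf_{y_i\in K_i}\En(y)\le\Psi(0+)=\int_0^\infty-\Psi'(r)\,dr.
\end{equation}
Fix a point $r$ of differentiability and a minimizer $x$. The constraints $d(x_i,K_i)^2\le r^2$ satisfy Slater's condition, so they have Lagrange multipliers $\lambda_i\ge0$. Let $\Lambda:=\sum_i\lambda_i$. Then $\Psi(r)\le\Psi(s)+\Lambda(s^2-r^2)$ for every $s>0$, and therefore $-\Psi'(r)=2r\Lambda$. In bounding this quantity we may assume that $\Lambda>0$.

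\item \emph{Write the minimizer as an average.} Let $R:=\operatorname{diag}(\lambda_i)$, and let $y_i$ be the projection of $x_i$ onto $K_i$. Stationarity gives $(\Delta+R)x=Ry$. The matrix $\Delta+R$ is positive definite with negative off-diagonal entries, so its inverse has positive entries. Hence $G:=(\Delta+R)^{-1}R$ is stochastic, $RG$ is symmetric, and $x=Gy$. Complementary slackness and \eqref{eq:average} yield
\begin{equation}\label{eq:far}
r=d(x_i,K_i)\le\sum_jG_{ij}d_{ij}\qquad\text{whenever }\lambda_i>0.
\end{equation}

\item \emph{Group the active constraints.} Partition $\{i:\lambda_i>0\}$ into non-empty sets $A_1,\dots,A_N$ of diameter at most $r/2$, with $N\le\Cov(r/2)$. Let $\varphi_l(j)$ be the distance in $M$ from $j$ to $A_l$, and let $u_l:=G\mathbf 1_{A_l}$. The functions $u_l$ are positive, sum to one, and satisfy $\Delta u_l=R(\mathbf 1_{A_l}-u_l)$. Put $\tau_{ij}:=\sum_l|u_l(i)-u_l(j)|\le2$.

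For $i\in A_l$ we have $d_{ij}\le\varphi_l(j)+r/2$, so \eqref{eq:far} gives $(G\varphi_l)_i\ge r/2$. Using the symmetry of $RG$, and then the fact that $\varphi_l$ vanishes on $A_l$ and is $1$-Lipschitz, we get
\begin{equation}\label{eq:first}
\frac{r\Lambda}2\le\sum_l\sum_{i\in A_l}\lambda_i(G\varphi_l)_i
=\sum_{l,j}\lambda_ju_l(j)\varphi_l(j)
=-\sum_l\En(u_l,\varphi_l)\le\sum_{i<j}w_{ij}d_{ij}\tau_{ij}.
\end{equation}

\item \emph{Apply the entropy inequality.} By \eqref{eq:logmean}, the Cauchy--Schwarz inequality and $\sum_lu_l=1$,
\begin{equation}\label{eq:second}
\sum_{i<j}w_{ij}\tau_{ij}^2\le\sum_l\En(u_l,\ln u_l)
=\sum_j\lambda_j\sum_l\big(\mathbf 1_{A_l}(j)-u_l(j)\big)\ln u_l(j)\le\Lambda\ln N.
\end{equation}
The last step uses $\ln u_l\le0$ and $-\sum_lu_l\ln u_l\le\ln N$. We have $N\ge2$, since otherwise $\tau=0$, contrary to \eqref{eq:first}. For $d\ge0$ and $0\le\tau\le2$,
\[
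d\tau\le\frac{r}{4\ln N}\,\tau^2+\min\Big\{2d,\frac{d^2\ln N}r\Big\}.
\]
Insert this in \eqref{eq:first}. By \eqref{eq:second}, the first term contributes at most $r\Lambda/4$. Hence
\[
-\Psi'(r)=2r\Lambda\le8\sum_{i<j}w_{ij}\min\Big\{2d_{ij},\frac{d_{ij}^2\ln\Cov(r/2)}r\Big\}.
\]
Substituting in \eqref{eq:relax} and replacing $r$ by $2r$ gives the required bound.\qedhere
\end{enumerate}
\end{proof}

With no information about $\Cov$, this recovers the classical exponent $1/2$. For polynomial entropy it gives the exact exponent.

\begin{theorem}[Optimal H\"older exponent]\label{thm:holder}
Let $\gamma>0$ and $\vartheta:=(2+\gamma)/(2+2\gamma)$.
\begin{enumerate}
\item If $A>0$ and $\ln\Cov(r)\le Ar^{-\gamma}$ for all $r>0$, then every non-expansive family $(K_i)_{i\in M}$ in $\K(H)$ has a selection with
\[
\|x_i-x_j\|\le\sqrt{32(1+1/\gamma)}\;A^{1/(2+2\gamma)}\,d_{ij}^{\,\vartheta}.
\]
\item There is a family of polytopes in $\ell_2$, with $\ln\Cov(r)\le2r^{-\gamma}$ for the metric $d_H$, that has no selection with modulus of continuity $o(\delta^\vartheta)$ as $\delta\to0$.
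\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item The hypothesis forces $M$ to be bounded. Split the integral in Theorem~\ref{thm:entropy} at $r_0:=(Ad_{ij})^{1/(1+\gamma)}$. The two parts are at most $d_{ij}r_0$ and $d_{ij}r_0/\gamma$.
\item Take the sets $K_{m,z}:=\frac12m^{-1/\gamma-1/2}Q_z$ for all $m\ge1$ and $z\in\{0,1\}^m$. Their points have norm at most $\frac12m^{-1/\gamma}$, so $\Cov(r)=1$ for $r\ge1$. For $r<1$, the sets with $m\ge r^{-\gamma}$ form a subfamily of diameter at most $r$. Counting the others individually gives $\Cov(r)\le2^{1+r^{-\gamma}}$, and so $\ln\Cov(r)\le2r^{-\gamma}$.

Fix a selection. For each $m$, Lemma~\ref{lem:cube} provides two sets at distance at most $\delta_m:=m^{-1-1/\gamma}$ whose selected points are at least $\frac14m^{-1/\gamma-1/2}=\frac14\delta_m^\vartheta$ apart.\qedhere
\end{enumerate}
\end{proof}

By Lemmas~\ref{lem:anchor} and~\ref{lem:pair}, the upper bounds of this section also hold for indexings and for $\epsilon$-optimal decisions, with the modulus multiplied by $10$ and by $15/(\rho\epsilon)$, respectively.

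\section{Conclusion}

Passing from pairwise to simultaneous stability for $k$ robust problems in $\R^n$ costs a factor of order $\sqrt{\min\{n,\ln k\}}$ in the worst case. This holds both for the RO-LSIO transformation and for near-optimal decisions, and both results follow from a selection theorem that is free of the dimension. We have not determined the best absolute constants, nor the order of $D_p(n,k)$ for $1\le p<2$, where the upper and lower bounds proved here do not match.

\appendix

\section{Proofs of the lemmas in Section~\ref{sec:prelim}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For finite $S$, let $C$ be the set of vectors $(a_{ij})_{i<j}$ for which some selection on $S$ satisfies $\|x_i-x_j\|^q\le a_{ij}$ for all pairs. This set is convex and is stable under adding non-negative vectors. It is closed, by weak compactness of the sets $K_i$ and weak lower semi-continuity of the norm. If $\beta\notin C$, strict separation gives $w\ge0$ with $\inf_{a\in C}\sum w_{ij}a_{ij}>\sum w_{ij}\beta_{ij}$. Adding a small positive constant to every $w_{ij}$ preserves this inequality, which contradicts the hypothesis. Thus $\beta\in C$.

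For general $M$, each required inequality defines a closed subset of $\prod_iK_i$, which is compact in the product of the weak topologies. We have shown that these subsets have the finite intersection property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Only the distance bound needs proof. Let $\delta:=d_H(K_1,K_2)>0$ and $r:=d(t,K_2)$, and choose $z\in K_2$ with $\|z-t\|=r$. Given $y\in K_1^t$, choose $y'\in K_2$ with $\|y-y'\|\le\delta$. Since $d(t,K_1)\le r+\delta$, we have $\|y'-t\|\le2r+3\delta$. Put $\theta:=3\delta/(r+3\delta)$ and $y'':=(1-\theta)y'+\theta z$. Then $\|y''-t\|\le2r$, so $y''\in K_2^t$. Also $\|y''-y\|\le\delta+\theta(3r+3\delta)\le10\delta$. The claim follows by symmetry.
\end{proof}

\section{Proof of Theorem~\ref{thm:norms}}\label{app:norms}

Fix normalized weights on $S\subseteq M$, use the notation of Lemma~\ref{lem:heat}, and define the seminorm
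\[
W(x):=\sum_{i<j}w_{ij}d_{ij}\|x_i-x_j\|.
\]
Every system of weights is a multiple of $(w_{ij}d_{ij})$ for some normalized $w$. By Lemma~\ref{lem:reduce} with $q=1$, it suffices to bound the infimum of $W$ over selections by the claimed Lipschitz constant. Let $\Lambda:=9\ln k$.

\begin{enumerate}
\item \emph{Choose a sequence of times.} Let $a(t):=\sum_i\mu_i\big(f_i(t)g_i(t)+f_i(t)^2/t\big)$. Lemma~\ref{lem:heat}, Hardy's inequality and the Cauchy--Schwarz inequality give
\[
\int_1^2\sum_{l\in\mathbb Z}a(2^ls)\,\frac{ds}s=\int_0^\infty a(t)\,\frac{dt}t\le(2+4)\sum_i\mu_i\ln\frac1{\mu_i}\le6\ln k.
\]
Since $6/\ln2<9$, there is $s\in[1,2]$ such that the times $t_l:=2^ls$ satisfy $\sum_la(t_l)\le\Lambda$.

\item \emph{Alternate averaging and projection.} Fix $J\ge1$ and any selection $y^J$. For $l=J-1,\dots,-J$, let $y_i^l$ be a point of $K_i$ nearest to $(P_{t_l}y^{l+1})_i$. By \eqref{eq:average}, we can write $y^l=P_{t_l}y^{l+1}+e^l$, where $e_i^l=f_i(t_l)v_i^l$ and $\|v_i^l\|\le1$. Apply $P_{t_l}$ and sum over $l$. Since $P_{t_l}^2=P_{t_{l+1}}$, the sum telescopes to
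\[
P_{t_{-J}}y^{-J}=P_{t_J}y^J+\mathcal Av,\qquad\mathcal Av:=\sum_{l=-J}^{J-1}P_{t_l}e^l.
\]
As $J\to\infty$, the matrix $P_{t_{-J}}$ tends to the identity and $P_{t_J}$ tends to the projection onto constants. The sets $K_i$ are bounded, so $W(y^{-J})\le W(\mathcal Av)+o(1)$. We now bound the linear operator $\mathcal A$ on arbitrary arrays $v$ with $\max_{i,l}\|v_i^l\|\le1$, uniformly in $J$.

\item \emph{For every norm, $W(\mathcal Av)\le\Lambda$.} We have $(P_te)_j=\sum_i\mu_iu_t^i(j)e_i$, and hence $W(P_te)\le\sum_i\mu_ig_i(t)\|e_i\|$. Sum over the times $t_l$ and use Step 1.

\item \emph{For the Euclidean norm, $W(\mathcal Av)\le\sqrt\Lambda$.} For each eigenvalue $\zeta\ge0$ of $L$,
\[
\sum_l\zeta t_le^{-2\zeta t_l}\le\sum_l2\zeta\int_{t_l/2}^{t_l}e^{-2\zeta t}\,dt\le1.
\]
By the Cauchy--Schwarz inequality, $\zeta\|\sum_le^{-\zeta t_l}z_l\|^2\le\sum_l\|z_l\|^2/t_l$ for any vectors $z_l$. Apply this to the coefficients of the functions $e^l$ in an orthonormal eigenbasis of $L$ in $L^2(\mu)$. Since the weights are normalized,
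\[
W(\mathcal Av)^2\le\En(\mathcal Av)\le\sum_l\frac1{t_l}\sum_i\mu_i\|e_i^l\|^2\le\Lambda.
\]

\item \emph{Interpolate.} Steps 3 and 4 also hold for complex vectors. Consider the map $v\mapsto((\mathcal Av)_i-(\mathcal Av)_j)_{i<j}$ from $\ell_\infty(\ell_p^n)$ to the space $\ell_1(\ell_p^n)$ with weights $w_{ij}d_{ij}$. Its norm is at most $\Lambda$ for $p\in\{1,\infty\}$, and at most $\sqrt\Lambda$ for $p=2$. By the Riesz--Thorin theorem for mixed norms (\citet{BP}), the norm of a fixed linear map between these complex spaces is a log-convex function of $1/p$. It is therefore at most $\Lambda^{\max\{1/p,1-1/p\}}$. This proves the selection bounds.

\item \emph{Deduce the bounds on $D_p$.} For $p\ge2$ we have $\|\cdot\|_p\le\|\cdot\|_2\le n^{1/2-1/p}\|\cdot\|_p$. By \eqref{eq:steiner}, the Steiner point has Lipschitz constant at most $n^{1-1/p}$ in $\ell_p^n$. Lemmas~\ref{lem:anchor} and~\ref{lem:cube} now give both bounds, exactly as in the proof of Theorem~\ref{thm:transform}.\hfill$\square$
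\end{enumerate}

\end{document}
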